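# Rejection sampling from totally positive distributions with linearly many queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact sampling from a distribution on the grid $[n]^d$ that can be evaluated up to normalization. We assume only that the coordinates are positively dependent, in the sense of multivariate total positivity, so the marginals are arbitrary. For every fixed $d$, we show that $\Theta(n)$ expected queries are necessary and sufficient to build a rejection sampler with constant acceptance probability. This is also the rate for independent coordinates. Two lower bounds mark the limits of the result. The constant in front of $n$ must grow superexponentially with $d$, and every pattern of positive and negative dependence that is not total positivity up to reflections requires $\Omega(n^2)$ queries.

## 1 Introduction

To sample from an arbitrary distribution on $N$ points, known up to a constant, one must read a constant fraction of its values. Chewi, Gerber, Lu, Le Gouic and Rigollet (2021) showed that shape constraints remove this obstacle. A good rejection sampling envelope costs $\Theta(\log N)$ queries for monotone distributions, $\Theta(\log\log N)$ for log-concave ones with known mode, and $\Theta(N/\log N)$ for monotone distributions on a binary tree. Each of their classes lives on a path or a tree, and forces the mass to decay away from a single mode.

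We ask how far sublinear rejection sampling extends when no such decay is assumed. The alphabet is the grid $[n]^d$, and only the sign of the dependence between coordinates is constrained. The main example is multivariate total positivity of order two, or MTP$_2$ (Karlin and Rinott, 1980), which has also been studied as a shape constraint in density estimation (Hütter et al., 2020). We prove that its complexity is $\Theta(n)=\Theta(N^{1/d})$ in every fixed dimension. We then show that this rate fails for all other sign patterns, up to reflections, and that the dependence on $d$ cannot even be made exponential.

The closest earlier results concern optimization, since the negative logarithm of an MTP$_2$ function is a Monge array. The SMAWK algorithm finds the mode with $O(n)$ queries when $d=2$ (Aggarwal et al., 1987), and Aggarwal and Park (1988) use $O(dn\log^{d-2}n)$ queries in general. Our task is harder, because an envelope must control all $n^d$ values, and we know of no earlier bound for it. One of our subroutines borrows from SMAWK the alternation between discarding columns and interpolating rows. It also filters the input against the solution for a random subsample, an idea of Clarkson (1995) and Karger, Klein and Tarjan (1995). See Chan (2021) for random sampling in Monge matrices.

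## 2 Background on rejection sampling complexity

### 2.1 Upper envelopes

An algorithm may query $f=Zp$, where $p$ is the target and $Z>0$ is unknown. An *upper envelope* is a function $u\ge f$, and its *ratio* is $\sum_xu(x)/Z$. Draw $x$ with probability proportional to $u(x)$, and accept it with probability $f(x)/u(x)$. The accepted point has law $p$, and the expected number of trials equals the ratio (Chewi et al., 2021, Theorem 1).

### 2.2 Randomized algorithms

Chewi et al. consider deterministic algorithms. We also allow random choices.

**Definition 1.** The *randomized rejection sampling complexity* of a class is the least worst-case expected number of queries of an algorithm that always returns an upper envelope of ratio at most $2$.

We call such algorithms *zero-error*. The samples they lead to are exact. Our lower bounds hold even for *bounded-error* algorithms, which need only succeed with probability $2/3$ on each input. Only queries are counted, and we make no claim about the computation between them.

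## 3 Results for distributions with constrained dependence

Table 1 collects the results. The formal statements and proofs are in Appendix C.

**Table 1.** Randomized rejection sampling complexity on $[n]^d$, for fixed $d\ge2$.

| Class | Definition | Complexity | Theorem |
|---|---|---|---|
| totally positive, up to reflections | 2 | $\Theta(n)$ | 1 |
| any other sign pattern | 3 | $\Omega(n^2)$ | 2 |
| all signs negative | 3 | $\Theta(n^{d-1})$ | 2 |

### 3.1 Positive dependence

**Definition 2.** A function $f:[n]^d\to(0,\infty)$ is *MTP$_2$* if $f(x)f(y)\le f(x\wedge y)f(x\vee y)$ for all $x,y$. Here $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

Strict positivity excludes the point masses, whose complexity is trivially $\Theta(n^d)$. The class contains all positive product distributions, so its members can have $(n/2)^d$ local modes. It also contains distributions concentrated near an unknown increasing curve, and products of such distributions.

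Theorem 1 shows that Algorithm 1 attains ratio $1+\varepsilon$ with $O_d(n/\varepsilon^{d-1})$ expected queries. A *slice* is obtained by fixing the first coordinate.

> **Algorithm 1.** Construct an upper envelope for an MTP$_2$ distribution.
>
> 1. Estimate the distribution function of each coordinate in each slice.
> 2. Group the slices into blocks. Close a block once the law of *every* coordinate has moved.
> 3. Bound the lower tails of the first slice of each block, and the upper tails of its last slice.
> 4. In these two slices, find typical points $c\le c'$ that share a coordinate.
> 5. Recurse on the box between them, which has lower dimension. Extend the result to the whole block using the tails from step 3.

Theorem 1 also gives a lower bound of $c^dn(d/\varepsilon)^{(d-1)/2}$ for an absolute constant $c>0$. So envelopes cost superexponentially many queries in $d$, although submodular minimization finds the mode with $\operatorname{poly}(n,d)$ queries (Schrijver, 2000).

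**Remark 1.** Randomness enters only through step 1. A deterministic version achieves ratio $2$ with $n^{1+o(1)}$ queries, so the exponent of $n$ is the same under the original definition.

### 3.2 Mixed and negative dependence

Write $\Delta_{ij}g(x)=g(x+e_i+e_j)-g(x+e_i)-g(x+e_j)+g(x)$. A positive function is MTP$_2$ exactly when $\Delta_{ij}\log f\ge0$ for all $i\ne j$ (Karlin and Rinott, 1980).

**Definition 3.** Given signs $\sigma_{ij}=\sigma_{ji}\in\{\pm1\}$, the class $\mathcal P_\sigma$ consists of the positive distributions with $\sigma_{ij}\Delta_{ij}\log p\ge0$ for all $i\ne j$.

Reflecting axis $i$ flips every $\sigma_{ij}$. Theorem 2 gives a dichotomy: the complexity is $\Theta(n)$ if reflections can make all signs positive, and $\Omega(n^2)$ otherwise. It determines the rate for every pattern when $d\le4$.

## 4 Application to multimodal posteriors

Consider a posterior of the form
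$$p(x)\propto\prod_iL_i(x_i)\,\exp\Big(-\sum_{i<j}V_{ij}(x_i-x_j)\Big).$$
If the penalties $V_{ij}$ are convex, then $p$ is MTP$_2$ for arbitrary positive likelihoods $L_i$. The following guarantee therefore does not depend on the number of modes or the barriers between them.

**Proposition 1.** For any MTP$_2$ target, $O_d(n+m)$ expected queries suffice to draw $m$ independent exact samples. Each sample may be conditioned on any chosen value of the first coordinate. Drawing even one sample within total variation distance $1/4$ requires $\Omega(n)$ expected queries.

*Proof.* The envelope of Theorem 1 has ratio at most $2$ on every slice, which gives the upper bound. For the lower bound, let $f\equiv1$, and let $f^a$ be $f$ multiplied by $10n$ on slice $a$. On input $f^a$, the output must lie in slice $a$ with probability at least $0.65$. On input $f$, the algorithm therefore queries slice $a$ or outputs a point in it with at least this probability. Summing over $a$ gives at least $0.65n-1$ expected queries. ∎

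## 5 Conclusion and outlook

In fixed dimension, positive dependence costs only a constant factor more than independence, and no other sign pattern has this property up to reflections. Three questions remain. The optimal power of $1/\varepsilon$ lies between $(d-1)/2$ and $d-1$. We do not know whether deterministic algorithms attain $O_d(n)$ in every dimension. It would also be useful to match the query bound in running time.

## References

- A. Aggarwal, M. Klawe, S. Moran, P. Shor and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 1987.
- A. Aggarwal and J. Park. Notes on searching in multidimensional monotone arrays. *FOCS*, 1988.
- T. M. Chan. (Near-)linear-time randomized algorithms for row minima in Monge partial matrices and related problems. *SODA*, 2021.
- S. Chewi, P. Gerber, C. Lu, T. Le Gouic and P. Rigollet. Rejection sampling from shape-constrained distributions in sublinear time. arXiv:2105.14166, 2021.
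- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
- C. Fortuin, P. Kasteleyn and J. Ginibre. Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.*, 1971.
- F. Harary. On the notion of balance of a signed graph. *Michigan Math. J.*, 1953.
- J.-C. Hütter, C. Mao, P. Rigollet and E. Robeva. Optimal rates for estimation of two-dimensional totally positive distributions. arXiv:2006.07727, 2020.
- D. Karger, P. Klein and R. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM*, 1995.
- S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.*, 1980.
- M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.*, 1952.
- A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory B*, 2000.

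## Appendix A. Facts about total positivity

A *box* is a product $X=X_1\times\dots\times X_d$ of finite ordered sets, and its *size* is $s(X)=\sum_k|X_k|$. Inequalities between points, including strict ones, hold in every coordinate. We write $f(E)=\sum_{x\in E}f(x)$. The slice $f_t=f(t,\cdot)$ has mass $Z_t$ and normalized law $P_t$, and its coordinates are indexed by $2,\dots,d$. Constants may depend on $d$ unless called absolute.

We use four standard facts about an MTP$_2$ function $f$.

**(F1)** The property survives restriction to a sub-box, multiplication by a positive function of one coordinate, and reflection of all axes. It also survives summing out coordinates (Karlin and Rinott, 1980).

**(F2)** Let $x[v]$ denote $x$ with its coordinates in a set $B$ replaced by $v$. If $x\le x'$, then $f(x'[v])/f(x[v])$ is nondecreasing in $v$, directly from the definition. If also $x_B=x'_B$, it follows that
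$$\frac{f(x[v])}{f(x)}\le\frac{f(x'[v])}{f(x')}\quad\text{for }v\ge x_B,\qquad\text{and the reverse holds for }v\le x_B.\tag{1}$$

**(F3)** Under the normalized law, increasing events are positively correlated, as are decreasing events (Fortuin, Kasteleyn and Ginibre, 1971).

**(F4)** By (F1) and (F2), the law of one coordinate given some others is stochastically nondecreasing in their values. Successive inverse distribution functions (Rosenblatt, 1952) therefore give a nondecreasing map $\Phi:[0,1]^d\to X$ that sends the uniform law to the normalized $f$. The same construction monotonically couples the laws obtained by conditioning some coordinates on ordered values.

## Appendix B. Estimating the distribution functions

Let $h_k(t,a)=f(\{x_1=t,\ x_k=a\})$. This matrix is MTP$_2$ by (F1).

A *$\delta$-sketch* of a positive sequence is a nonnegative sequence whose prefix sums differ from the true ones by at most $\delta$ times the true total. A $\delta$-sketch of $f$ consists of $\delta$-sketches of $h_k(t,\cdot)$ for all $t$ and all $k\ge2$. Throughout this appendix, $\delta\le1/20$ and $s=s(X)$.

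**Proposition 2.** For each $d\ge2$ there is an exponent $\nu$ such that a zero-error algorithm computes a $\delta$-sketch of $f$ with $O(s\delta^{-\nu})$ expected queries. A deterministic algorithm does so with $se^{O(\sqrt{\log s})}\delta^{-\nu}$ queries.

The proof is by induction on $d$ and uses two operations.

*Chain evaluation.* Let $\Gamma$ be a totally ordered subset of $X_1\times X_k$. Treating $\Gamma$ as a single axis gives an MTP$_2$ function of $d-1$ variables, on a box of size at most $s$. Its slice masses are the values of $h_k$ on $\Gamma$. One sketch in dimension $d-1$ thus estimates all these values with relative error $\delta$. When $d=2$, we query them directly.

*Quantiles.* A $\delta$-sketch gives each distribution function to within $3\delta$. For fixed $k$ and $\beta\in(0,1]$, it therefore gives values $q_\beta(t)$ with
$$P_t(y_k<q_\beta(t))\le\beta+3\delta,\qquad P_t(y_k\le q_\beta(t))\ge\beta-3\delta.$$
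By stochastic monotonicity, running maxima over $t$ preserve these inequalities. We may thus take $q_\beta(t)$ nondecreasing in both $t$ and $\beta$.

### B.1 Interpolating slices

**Lemma 1.** Let $T\subseteq X_1$ contain both endpoints, with consecutive elements at most $D$ positions apart. A $\delta$-sketch of the slices in $T$ extends to an $O(\delta)$-sketch of $f$ using $O(D+1/\delta)$ chain evaluations of accuracy $\delta$.

*Proof.* Fix $k$ and put $h=h_k$. Let $t<i<t'$, where $t,t'$ are consecutive in $T$. Set $b=q_{1/2}(t)$ and $b'=q_{1/2}(t')$. Estimate $h(i,\cdot)$ on $[b,b']$. For each value of $i-t$ these entries form a chain, so $D$ chains suffice for all rows.

Next consider the columns after $b'$. The ratio $\rho=h(i,\cdot)/h(t',\cdot)$ is nonincreasing. Summing over the columns up to $b'$ gives $\rho(b')Z_{t'}\le3Z_i$.

Let $K=2\lceil1/\delta\rceil$. Estimate rows $i$ and $t'$ at the columns $q_\beta(t')$, for $\beta\in\{1/2,\,1/2+1/K,\dots,1\}$, and at the last column. Over all rows, this takes $O(K)$ chains. Let $\rho^\circ(a)$ be the value of $\rho$ at the first of these columns that is at least $a$. Row $t'$ has mass at most $7\delta Z_{t'}$ strictly between two consecutive such columns. Hence
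$$\sum_{a>b'}(\rho(a)-\rho^\circ(a))\,h(t',a)\le7\delta Z_{t'}\rho(b')\le21\delta Z_i.$$

Now replace $h(t',\cdot)$ by its sketch. By Abel's inequality, each sum $\sum_{b'<a\le a_0}\rho^\circ(a)h(t',a)$ changes by at most $2\delta Z_{t'}\rho(b')\le6\delta Z_i$. Finally, replacing $\rho^\circ$ by its estimate changes each nonnegative term by a factor $1+O(\delta)$. The columns before $b$ are handled symmetrically, using row $t$. ∎

### B.2 Shortening an axis

**Lemma 2.** Let $h=h_k$ have $m$ rows. Suppose we know columns $b_1\le\dots\le b_m$ and numbers $\theta_t>0$ with $h(t,\le b_t)\ge\theta_t$ and $h(t,\ge b_t)\ge\theta_t$. With two chain evaluations of accuracy $\delta$, we can find weights $w\ge0$ on $X_k$ with the following properties:

- the support of $w$ has size $O\big(m+\delta^{-1}\sum_{t,a}\min\{1,h(t,a)/\theta_t\}\big)$;
- every $\delta$-sketch of $w(x_k)f(x)$ on this support, extended by zero, is an $O(\delta)$-sketch of $f$.

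*Proof.* Let $b_0$ and $b_{m+1}$ be the first and last columns, and mark $b_0,\dots,b_{m+1}$. Estimate row $t$ on $[b_{t-1},b_{t+1}]$, which takes two chains in total. Scan this part of each row, and mark a column whenever the estimated mass accumulated since that scan's last mark exceeds $\delta\theta_t/2$. Each such mark accounts for true mass at least $\delta\theta_t/4$, so the number of marks obeys the stated bound.

Call a maximal run of unmarked columns a *gap*. Consider a gap $G\subseteq[b_t,b_{t+1}]$ between marks $a<a'$. Its *reference rows* are those of $t,t+1$ that exist, and each reference row $r$ satisfies $h(r,G)\le\delta\theta_r$. The ratio of two rows is monotone, so there are $\alpha,\alpha'\ge0$ with
$$\alpha h(r,a)+\alpha'h(r,a')=h(r,G)\qquad\text{for each reference row }r.$$
The equations with estimated entries can therefore be solved up to relative error $3\delta$. Choose any such nonnegative solution. It satisfies the true equations up to relative error $O(\delta)$. Give each mark weight $1$ plus the coefficients from its adjacent gaps, and give all other columns weight $0$.

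Fix a row $i$. For $t\ge i$, the ratio $\rho_t=h(i,\cdot)/h(t,\cdot)$ is nonincreasing. Replacing $G\subseteq[b_t,b_{t+1}]$ by its two weighted marks thus changes the mass of row $i$ by at most
$$2\delta\theta_t\big(\rho_t(a)-\rho_t(a')\big)+O(\delta)\,h(i,G).\tag{2}$$
To sum these errors, put $A_t=\rho_t(b_t)\,h(t,\le b_t)\le Z_i$ and $A_{m+1}=0$. By (F2), $h(t,\le b)/h(t,b)$ is nonincreasing in $t$. Therefore
$$A_{t+1}\le\rho_t(b_{t+1})\,h(t,\le b_{t+1})\le\rho_t(b_{t+1})\,h(t,\le b_t)+h(i,(b_t,b_{t+1}]).$$
Since $\theta_t\le h(t,\le b_t)$, this gives
$$\theta_t\big(\rho_t(b_t)-\rho_t(b_{t+1})\big)\le A_t-A_{t+1}+h(i,(b_t,b_{t+1}]).$$
The right side sums to $Z_i$ over $t\ge i$. So the errors (2) total $O(\delta Z_i)$. The gaps before $b_i$ are symmetric.

A prefix separates the two marks of at most one gap. If $t\ge i$, that gap has mass at most $\rho_t(b_t)\delta\theta_t\le\delta A_t\le\delta Z_i$ in row $i$, and its replacement has at most twice this bound. The other case is again symmetric. Hence $w\,h(i,\cdot)$ is an $O(\delta)$-sketch of $h(i,\cdot)$.

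For $l\ne k$, a prefix sum of $h_l(i,\cdot)$ has the form $\sum_ah(i,a)\varphi(a)$, where $\varphi(a)=P_i(y_l\le b\mid y_k=a)$ is nonincreasing and lies in $[0,1]$. By Abel's inequality, inserting $w$ changes this sum by $O(\delta Z_i)$ as well. The triangle inequality completes the proof. ∎

### B.3 Proof of Proposition 2

Let $C_0\ge2$ be large enough to absorb the constants in Lemmas 1 and 2. Let $\pi>0$ be a small constant, chosen below, and put $D=\lceil1/(\pi^2\delta)\rceil$.

The procedure $\mathrm{Sketch}(f,\delta)$ queries all of $X$ if $s\le D$. Otherwise it selects a set $T$ of $m\le3s/D$ slices as in Lemma 1, calls $\mathrm{Shrink}_2(f|_T,\delta/C_0)$, and interpolates.

Set $\mathrm{Shrink}_{d+1}=\mathrm{Sketch}$. For $2\le k\le d$, the procedure $\mathrm{Shrink}_k(g,\eta)$ returns an $\eta$-sketch of $g$ as follows. Here $h$ denotes the matrix $h_k$ of $g$.

1. Form $R\subseteq X_k$ by keeping the first value, and each other value independently with probability $\pi$. Call $\mathrm{Shrink}_{k+1}(g|_R,\eta/C_0)$.
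2. From this sketch, take $b_t=q_{1/2}(t)$, and let $\theta_t$ be a quarter of the estimate of $h(t,R)$. Then $h(t,R)/5\le\theta_t\le h(t,R)/3$, and the hypotheses of Lemma 2 hold for $g$. Apply it with accuracy $\eta/C_0$ to obtain $w$.
3. Return $\mathrm{Shrink}_{k+1}(wg,\eta/C_0)$, with axis $k$ restricted to the support of $w$.

The two lemmas give correctness for every outcome of the random choices. Sizes never increase, and $\delta$ decreases geometrically along the recursion, so the base case is reached at bounded depth.

To bound the support of $w$, observe that
$$\mathbb E\sum_a\min\Big\{1,\frac{h(t,a)}{h(t,R)}\Big\}\le2\sum_a\mathbb E\,\frac{h(t,a)}{h(t,R\cup\{a\})}\le\frac2\pi\,\mathbb E\sum_{a\in R}\frac{h(t,a)}{h(t,R)}=\frac2\pi.$$
The support thus has expected size $O(m/(\pi\delta))=O(\pi s)$. Also $m$ and $\mathbb E|R|$ are $O(\pi s)$.

One call to Sketch therefore makes $2^{d-1}$ recursive calls to Sketch. They have accuracy $\delta/C_0^d$ and expected total size at most $C\pi s$, where $C$ does not depend on $\pi$.

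Let $\nu'$ be the exponent for chain evaluations, with $\nu'=0$ if $d=2$. Put $\nu=\max\{\nu'+1,d-1\}$. The other queries of a call, including the base case, number at most $As\delta^{-\nu}$ in expectation, for some $A=A(d,\pi)$. Choose $\pi$ so that $C\pi C_0^{d\nu}\le1/2$. Induction on the recursion depth then bounds the expected cost by $2As\delta^{-\nu}$.

For the deterministic bound, sketch the first and last slices by chain evaluations. Then apply Lemma 1 in $L=\lceil\sqrt{\log s}\rceil$ rounds with $D=\lceil s^{1/L}\rceil$, starting from accuracy $\delta/C_0^L$. This uses $e^{O(\sqrt{\log s})}/\delta$ chain evaluations of accuracy $\delta e^{-O(\sqrt{\log s})}$. Induction on $d$ finishes the proof. ∎

## Appendix C. Proofs of the complexity bounds

Both lower bounds compare a reference function with local perturbations of it, as in Chewi et al. (2021). The following version covers randomized algorithms.

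**Lemma 3.** Let $f\le1$ be a rescaling of a member of a class. Suppose that for each $y$ there is another such rescaling $f^y$, equal to $f$ outside a set $B_y$, with $f^y(y)\ge(1+6\varepsilon)f(y)$. Suppose each point lies in at most $V$ of the sets $B_y$. Then a bounded-error algorithm achieving ratio $1+\varepsilon$ makes at least $f(X)/(6V)$ expected queries on $f$.

*Proof.* Let $\pi_y$ be the probability that the run on $f$ queries $B_y$. Use the same random seed on $f$ and $f^y$. With probability at least $1/3-\pi_y$, the two runs coincide and both succeed. In that event $u(y)-f(y)\ge6\varepsilon f(y)$.

Whenever the run on $f$ succeeds, $u-f$ is nonnegative and has total at most $\varepsilon f(X)$. Taking expectations gives
$$\varepsilon f(X)\ge6\varepsilon\sum_yf(y)\,(1/3-\pi_y).$$
Hence $\sum_y\pi_y\ge f(X)/6$. The left side is at most $V$ times the expected number of queries. ∎

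### C.1 Totally positive distributions

An *$\varepsilon$-bracket* for $g$ on a set $E$ is a pair of functions $0\le\ell\le g\le u$ with $(u-\ell)(E)\le\varepsilon g(E)$. Its upper function is an envelope of ratio at most $1+\varepsilon$.

**Theorem 1.** Let $d\ge2$ and $0<\varepsilon\le1$.

(a) Given an MTP$_2$ function on a box of size $s$, a zero-error algorithm finds an $\varepsilon$-bracket for every slice with $O_d(s\varepsilon^{-(d-1)})$ expected queries in total. A deterministic algorithm does so with $se^{O_d(\sqrt{\log s})}\varepsilon^{-(d-1)}$ queries.

(b) If $n\ge2\sqrt{d/\varepsilon}$, a bounded-error algorithm achieving ratio $1+\varepsilon$ on $[n]^d$ needs at least $c^dn(d/\varepsilon)^{(d-1)/2}$ expected queries, where $c>0$ is absolute.

In particular, the randomized rejection sampling complexity is $\Theta_d(n)$.

#### C.1.1 Upper bound

We first approximate a monotone function against a bracketed measure.

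**Lemma 4.** Suppose we know a $\delta$-bracket, $\delta\le1$, for an MTP$_2$ function $F$ on a $k$-dimensional box $Q$. Let $r:Q\to[0,1]$ be nondecreasing. From $O(\delta^{-k})$ values of $r$ we can find $0\le\underline r\le r\le\overline r\le1$ with $\sum_Q(\overline r-\underline r)F=O(\delta)F(Q)$.

*Proof.* Choose any MTP$_2$ function $F'$ inside the bracket, and let $\Phi$ be its map from (F4). Put $K=\lceil1/\delta\rceil$, and evaluate $r\circ\Phi$ on $\{0,1/K,\dots,1\}^k$. Let $\underline r,\overline r$ be the best bounds implied by these values and monotonicity.

On the grid cube with lowest corner $v$, the function $(\overline r-\underline r)\circ\Phi$ is at most $r(\Phi(v+\mathbf 1/K))-r(\Phi(v))$. The cubes lie on at most $kK^{k-1}$ diagonals, and along each diagonal these differences sum to at most $1$. So $\sum(\overline r-\underline r)F'\le kF'(Q)/K$. Finally, $\sum|F-F'|\le\delta F(Q)$. ∎

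Next we identify typical points. For a point $c$ of a box $Q$ and a nonempty set $B$ of axes, the *fiber* $Q_B(c)$ consists of the points that agree with $c$ outside $B$. Its *halves* $Q_B^+(c)$ and $Q_B^-(c)$ consist of those points that are $\ge c$ and $\le c$.

**Lemma 5.** There are constants $\gamma,\delta_0,C>0$ with the following property. Let $(\ell,u)$ be a $\delta$-bracket, $\delta\le\delta_0$, for an MTP$_2$ function $g$ on a box $Q$ of dimension at most $d$. Call $c$ a *pivot* if, for every nonempty $B$ and both signs,
$$\ell(Q_B^\pm(c))\ge\gamma\,u(Q_B(c)),\qquad(u-\ell)(Q_B(c))\le C\delta\,u(Q_B(c)).$$
Then the pivots have probability at least $0.9$ under the normalized $g$.

*Proof.* Draw $c$ from the normalized $g$, and put $\alpha=1/(40d2^d)$. Condition on its coordinates outside $B$, and let $\mu$ be the resulting law on the fiber. For $k\in B$, each of $\mu(y_k\ge c_k)$ and $\mu(y_k\le c_k)$ is below $\alpha$ with probability at most $\alpha$. By a union bound and (F3), with probability at least $0.95$ every half carries at least a fraction $\alpha^d$ of its fiber's mass.

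For each $B$, the ratio $(u-\ell)(Q_B(c))/g(Q_B(c))$ has mean at most $\delta$. With probability at least $0.95$, all these ratios are at most $20\cdot2^d\delta$. This is at most $\alpha^d/2$ if $\delta_0$ is small. When both events hold, $c$ is a pivot with $\gamma=\alpha^d/3$ and $C=20\cdot2^d$. ∎

Pivots can be recognized from the bracket without queries. At a pivot, the two halves of each fiber have masses within a factor $1/\gamma$, and $(\ell,u)$ is an $O(\delta)$-bracket on each half.

*Proof of Theorem 1(a).* We induct on $d$. In dimension at most one, we query everything. Let $\delta$ be a sufficiently small constant multiple of $\varepsilon$.

**Step 1: blocks and windows.** Compute a $(1/36)$-sketch by Proposition 2. For $t\le t'$, it gives each difference
$$P_{t'}(y_k\ge a)-P_t(y_k\ge a)\tag{3}$$
to within $1/6$. The two laws of $y_k$ have a monotone likelihood ratio, so the maximum of (3) over $a$ is their total variation distance.

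Let $t_1$ be the first slice. Let $t_{j+1}$ be the first later slice for which, for every $k$, the estimate of (3) between $t_j$ and $t_{j+1}$ exceeds $1/2$ at some $a=b_{j,k}$. This divides the slices into blocks $[t_j,t'_j]$, $1\le j\le J$, with two properties:

(i) In each block, some coordinate has laws under $P_{t_j}$ and $P_{t'_j}$ at distance at most $2/3$.

(ii) Between $t_j$ and $t_{j+1}$, the difference (3) at $b_{j,k}$ is at least $1/3$, for every $k$.

For $t\le t'$, both $P_t(y_k\ge a)/P_{t'}(y_k\ge a)$ and $P_t(y_k<a)/P_{t'}(y_k<a)$ are nonincreasing in $a$, since they are averages of a nonincreasing likelihood ratio. So (ii) implies
$$P_{t_j}(y_k\ge a)\le\tfrac23P_{t_{j+1}}(y_k\ge a)\quad\text{for }a\ge b_{j,k},$$
$$P_{t_{j+1}}(y_k<a)\le\tfrac23P_{t_j}(y_k<a)\quad\text{for }a\le b_{j,k}.$$

Put $L=\lceil\log_{3/2}(1/\delta)\rceil$ and $\Lambda=2L+1$. For $1\le j\le J-\Lambda$, let $a_{j,k}$ be the $L$-th smallest of $b_{j+1,k},\dots,b_{j+2L,k}$. At $a=a_{j,k}$, each of the last two inequalities applies to at least $L$ of these $2L$ steps. Together with stochastic monotonicity, this gives
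$$P_t(y_k\ge a_{j,k})\le\delta\ \text{ in block }j,\qquad P_t(y_k<a_{j,k})\le\delta\ \text{ in block }j+\Lambda.\tag{4}$$

Define
$$U_j=\{y\ge a_{j-\Lambda}\},\qquad V_j=\{y<a_j\},\qquad W_j=U_j\cap V_j,$$
omitting any constraint whose index is out of range. Every slice in block $j$ gives the window $W_j$ probability at least $1-2d\delta$. Windows whose indices agree modulo $\Lambda$ have disjoint projections on every axis. Hence
$$\sum_js(W_j)\le\Lambda s.\tag{5}$$

**Step 2: one-sided brackets.** For decreasing $j$, we construct a $C_1\delta$-bracket for $f_{t'_j}$ on $U_j$. The constant $C_1$ will not depend on $j$, and we take $C_1\delta\le\delta_0$. If $j>J-\Lambda$, then $U_j=W_j$ and we use the induction hypothesis.

Otherwise, write $t=t'_j$ and $t'=t'_{j+\Lambda}$. By Lemma 5, the bracket for $f_{t'}$ on $U_{j+\Lambda}$ has a pivot $c\in W_{j+\Lambda}$. Partition $U_j$ according to the set $B=\{k:y_k>c_k\}$, and let $M$ be its complement. By (1), on the part indexed by $B$,
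$$f_t(y)\le f_t(y_M,c_B)\,g(y_B),\qquad g(v)=\frac{f_{t'}(c_M,v)}{f_{t'}(c)}.$$
The first factor lives on a face of the box $\{y\in U_j:y\le c\}$, whose size is at most $s(W_j)+s(W_{j+\Lambda})$. Find a $\delta$-bracket for it by the induction hypothesis. When $B=\emptyset$, this brackets $f_t$ on the part.

When $B\ne\emptyset$, take $0$ as the lower function and the product of the two known upper functions as the upper one. By the pivot condition, then (1), then (4), its mass is at most
$$\frac2\gamma\sum_{y_M\le c_M}\ \sum_{(a_j)_B\le v\le c_B}f_t(y_M,c_B)\,g(v)\le\frac2\gamma\,f_t\big(\{y_B\ge(a_j)_B\}\big)\le\frac{2\delta}\gamma Z_t.$$
Since $f_t(U_j)\ge Z_t/2$, we may take $C_1=2+2^{d+1}/\gamma$. In particular, errors do not accumulate from block to block.

By reflection, we also obtain a $C_1\delta$-bracket for $f_{t_j}$ on $V_j$.

**Step 3: two pivots that share a coordinate.** Fix a block $[t,t']=[t_j,t'_j]$, and let $k$ be given by (i). Couple $Y\sim P_t$ and $Y'\sim P_{t'}$ so that $Y_k=Y'_k$ with probability at least $1/3$. By (F4), we can arrange that $Y\le Y'$ on this event.

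Except with probability $0.1+2d\delta$, the point $Y$ lies in $W_j$ and is a pivot for $f_t$ on $V_j$. The same holds for $Y'$ and $f_{t'}$ on $U_j$. Since $0.2+4d\delta<1/3$, there are such pivots $c,c'\in W_j$ with
$$c\le c',\qquad c_k=c'_k.$$
We find a pair by inspecting the brackets.

For a set $B$ of axes, put $g_B(v)=f_t(c[v])/f_t(c)$. Let $G_B^+$ and $G_B^-$ be its sums over $v\ge c_B$ and $v\le c_B$ in the whole slice. Define $g'_B$ and $G_B'^{\pm}$ in the same way from $t',c'$. All these quantities equal $1$ when $B$ is empty.

The set $V_j$ is closed downwards and $U_j$ is closed upwards. The pivot conditions therefore give
$$G_B^-\le G_B^+/\gamma,\qquad G_B'^+\le G_B'^-/\gamma.\tag{6}$$
After querying $f_t(c)$ and $f_{t'}(c')$, we also have $O(\delta)$-brackets for $g_B$ on $\{v\le c_B\}$ and for $g'_B$ on $\{v\ge c'_B\}$.

**Step 4: the slices of a block.** Let $t\le i\le t'$. As $(A,M,B)$ ranges over the ordered partitions of $\{2,\dots,d\}$, with empty parts allowed, the boxes
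$$Q=\{y_A\le c_A,\ \ c_M\le y_M\le c'_M,\ \ y_B\ge c'_B\}$$
cover the slice. On $Q$, define
$$F(y)=g_A(y_A)\;f_i(c_A,y_M,c'_B)\;g'_B(y_B).$$
Because $c_k=c'_k$, the middle factor is an MTP$_2$ function of $(i,y_M)$ with at most $d-1$ nontrivial axes. One use of the induction hypothesis brackets it for all $i$ in the block. Multiplying the three brackets gives an $O(\delta)$-bracket for $F$.

Now write $f_i=Fr_1r_2$, where
$$r_1=\frac{f_i(y_A,y_M,c'_B)}{g_A(y_A)\,f_i(c_A,y_M,c'_B)},\qquad r_2=\frac{f_i(y)}{f_i(y_A,y_M,c'_B)\,g'_B(y_B)}.$$
Both ratios are at most $1$ by (1). By (F2), $r_1$ is nondecreasing in $y_A$ and nonincreasing in $y_M$. Likewise, $r_2$ is nondecreasing in $(y_A,y_M)$ and nonincreasing in $y_B$.

The three factors of $F$ use disjoint variables, so $F$ stays MTP$_2$ after reflecting all of $M$ or all of $B$. Lemma 4 thus applies to each ratio, at a cost of $O(\delta^{-(d-1)})$ queries. Multiplying the bounds for $F,r_1,r_2$ gives $\ell\le f_i\le u$ on $Q$, with $(u-\ell)(Q)=O(\delta)F(Q)$.

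It remains to show that $F(Q)=O(Z_i)$. By (6) and (1),
$$F(Q)\le\frac{G_A^-}{\gamma}\sum_{c_M\le y_M\le c'_M}\ \sum_{v\le c'_B}f_i(c_A,y_M,c'_B)\,g'_B(v)\le\frac{G_A^-}\gamma\,f_i(\{y_A=c_A\}).\tag{7}$$
For $y$ with $y_A=c_A$, let $E=\{l:y_l<c_l\}$ and $z=y\vee c$. By (1), $f_i(y)\le f_i(z)\,g_E(y_E)$. So the points with a given $E$ contribute at most
$$\gamma^{-1}G_A^-G_E^-\sum_zf_i(z)$$
to (7), where the sum runs over $z\ge c$ agreeing with $c$ on $A\cup E$.

The MTP$_2$ inequality and (6) give $G_A^-G_E^-\le G_{A\cup E}^-\le G_{A\cup E}^+/\gamma$. By (1) once more,
$$G_{A\cup E}^+\sum_zf_i(z)\le\sum_z\ \sum_{v\ge c_{A\cup E}}f_i(z[v])\le Z_i.$$
Hence $F(Q)\le2^d\gamma^{-2}Z_i$. Assigning each point to one box containing it yields an $O(\delta)$-bracket for the slice. This is an $\varepsilon$-bracket by the choice of $\delta$.

**The number of queries.** Step 1 costs $O(s)$. By (5), the lower-dimensional calls in Steps 2 and 4 have total size $O(\Lambda s)$, so they cost $O(\Lambda s\delta^{-(d-2)})$. Lemma 4 costs $O(\delta^{-(d-1)})$ per slice. Since $\Lambda=O(1/\delta)$, the total is $O(s\varepsilon^{-(d-1)})$.

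Using the deterministic part of Proposition 2 throughout gives the deterministic bound. ∎

#### C.1.2 Lower bound

*Proof of Theorem 1(b).* Put $\lambda=6\varepsilon/d^2$ and $\psi(r)=\lambda(d-r)_+^2$. Define
$$f(x)=\exp\Big(-\lambda\sum_{i<j}(x_i-x_j)^2\Big),\qquad f^y(x)=f(x)\,e^{\psi(\|x-y\|_1)}.$$
We have $\Delta_{ij}\log f=2\lambda$. On a unit square, the mixed difference of $\psi(\|x-y\|_1)$ equals $\pm(\psi(r)-2\psi(r+1)+\psi(r+2))$ for some $r$, so its absolute value is at most $2\lambda$. Thus $f$ and every $f^y$ are MTP$_2$.

Also $f^y(y)=e^{6\varepsilon}f(y)$, and the two functions agree outside $B_y=\{\|x-y\|_1<d\}$. Lemma 3 therefore applies with $V\le2^d\binom{2d}{d}\le8^d$.

Let $w=\lfloor\sqrt{d/\varepsilon}\rfloor\le n/2$. At least $(n/2)(d/\varepsilon)^{(d-1)/2}$ points satisfy $x_1\le n-w$ and $0\le x_i-x_1\le w$ for all $i$. At each of them, $f\ge\exp(-\lambda d^2w^2/2)\ge e^{-3d}$. The expected number of queries is thus at least
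$$\frac{n\,(d/\varepsilon)^{(d-1)/2}}{12\,(8e^3)^d}.\qquad∎$$

### C.2 General sign patterns

Let $\kappa_+$ be the largest size of a set of axes whose mutual signs can all be made positive by reflections. Define $\kappa_-$ in the same way for negative signs. Both are at least $2$.

**Theorem 2.** For fixed $d\ge2$, the randomized rejection sampling complexity of $\mathcal P_\sigma$ is $O(n^{d-\kappa_++1})$ and $\Omega(n^{\kappa_--1})$. Consequently, it is:

- $\Theta(n)$ if $\kappa_+=d$, and $\Omega(n^2)$ otherwise;
- $\Theta(n^{d-1})$ if all signs are negative;
- $\Theta(n^{d-\kappa_++1})$ for every pattern when $d\le4$.

#### C.2.1 Upper bound

*Proof.* Fix the coordinates outside a set attaining $\kappa_+$. After reflections, each of the $n^{d-\kappa_+}$ resulting functions is MTP$_2$. Apply Theorem 1(a) to each of them. ∎

#### C.2.2 Lower bound

*Proof.* After reflections, all signs within some set $S$ of $\kappa_-$ axes are negative. Let $m$ be a most frequent value of $\sum_{i\in S}x_i$ on $[n]^d$, and put
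$$f(x)=\exp\Big(-\Big(\sum_{i\in S}x_i-m\Big)^2\Big).$$
Then $f([n]^d)\ge n^{d-1}/d$. The mixed differences of $\log f$ equal $-2$ for pairs within $S$, and vanish for all other pairs.

Obtain $f^y$ by multiplying $f$ by $e^2>7$ on $B_y=\{x:x_S=y_S\}$. This changes the mixed differences within $S$ by at most $2$ and leaves the others at zero, so $f^y$ has the required signs. Lemma 3, with $\varepsilon=1$ and $V=n^{d-\kappa_-}$, gives at least $n^{\kappa_--1}/(6d)$ queries.

The consequences follow from the usual balance argument for signed graphs (Harary, 1953). Reflect so that $\sigma_{1j}=1$ for all $j$. If $\kappa_+<d$, some $\sigma_{ij}$ is negative. Reflecting axis $1$ then makes the triangle $\{1,i,j\}$ entirely negative, so $\kappa_-\ge3$. If $\kappa_+=2$, as for the all-negative pattern, then every $\sigma_{ij}$ with $i,j\ne1$ is negative, and the same reflection gives $\kappa_-=d$. The two bounds therefore match whenever $\kappa_+\in\{2,d-1,d\}$, which covers all cases with $d\le4$. ∎
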